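\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\al}{\underline{\alpha}}
\newcommand{\am}{\hat{\alpha}}
\newcommand{\ah}{\bar{\alpha}}

\title{A Short Proof of Optimal Switching under Social Learning and Costly Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Cheng and Weng (2022) study a monopolist who pays buyers to report on a risky product in a good-news exponential bandit. As the public belief rises, the optimal scheme passes through four phases: Safe Arm, Partial Coverage, Full Coverage and Non Bonus. We prove this under their assumptions from one initial value problem, without auxiliary stopping problems or smooth pasting. The same argument covers the social planner, who shares the monopolist's two lower cutoffs and has a strictly higher third one. Their further claim that the planner induces weakly more reporting at every belief is false under those assumptions. We give a counterexample, and prove the claim when the integral of the cost distribution function is log-concave.
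\end{abstract}

\section{Introduction}

Online platforms learn about new products from reviews, and writing a review takes effort. A platform must therefore decide both what to sell and how much to pay for feedback. \citet{ZCW}, henceforth ZCW, study these decisions jointly. Their main result has two parts. Their Proposition 4.5 says that a monopolist uses four strategies in a fixed order, separated by three cutoff beliefs. Their Proposition 4.7 compares the monopolist with a social planner.

ZCW first solve the stopping problems of two restricted monopolists, taking differentiability of the value functions from general dynamic programming. They show that these two functions cross, and locate the switch between the regimes by smooth pasting. They then solve the planner's problem separately.

In this paper we replace these steps by one equation. Let $u$ be the option value of learning, that is, the value in excess of the best myopic payoff. A report costs money, and waiting for one postpones $u$. Let $\psi(u)$ be the least total cost of obtaining a report. Equating this cost with the benefit of a report gives a first order equation for $u$ as a function of the belief. The equation describes a leaking tank. The inflow is positive between two explicit beliefs and zero afterwards. The leak is at least of order $\sqrt u$, so the tank is empty before the belief reaches one. A bonus is paid exactly where $u>0$, and this yields the four phases. The planner obeys the same equation with a smaller leak. Beyond calculus, the proof uses only Peano's existence theorem.

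We obtain ZCW's Proposition 4.5, its counterpart for the planner, and all the cutoff comparisons in their Proposition 4.7, under their assumptions. The remaining clause of Proposition 4.7 says that the planner's reporting probability is weakly higher at every belief. We do not prove this clause as stated, because it is false. It holds if the integral of the cost distribution function is log-concave, which includes the uniform costs in ZCW's examples. Any violation of that condition yields a counterexample once the payoffs and the upper tail of the costs are chosen suitably.

\section{Literature Review}

Paying for evaluations goes back at least to \citet{ARZ}. The model used here, the four phases and the cutoff formulas are due to ZCW. So is the identity between the option value and $H^2/h$ (their Lemmas 4.2 and 4.3), which we derive again. For uniform costs, their numerical appendix already computes the value by integrating upward from the lowest cutoff. Our proof turns that procedure into a construction for general costs and verifies that it is optimal. A later revision \citep{ZCW26} adds conclusive bad news. We have seen only its abstract, and all our references and criticisms concern the arXiv text. We know of no proof by other authors.

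The learning technology is that of \citet{KRC}, and the lowest cutoff is their single-agent cutoff. The closest method is that of \citet{MS}. In a diffusion model with convex information costs, they write the optimal intensity as an increasing function of the value and use it to eliminate the control from the Bellman equation. We borrow that idea. With conclusive news the resulting equation is of first order, so no free boundary has to be found in advance.

Our function $\psi$ is the value of an elementary search problem in the spirit of \citet{McCall}. The verification step is standard. The log-concavity condition is among those surveyed by \citet{BB}.

\section{Model Set Up}

We work with the continuous time limit in which ZCW state their results. A seller with discount rate $r>0$ faces a stream of short-lived buyers. The safe arm gives flow utility $s$. The risky arm gives lump sums $z$ at rate $\lambda>0$ in the good state, and nothing in the bad state. The public probability of the good state is $\alpha$. Write $g=\lambda z$ and $\kappa=\lambda/r$. Each buyer has a private reporting cost $c$, drawn independently from a distribution $H$ on $[0,\bar c]$. We maintain ZCW's Assumptions 3.1--3.4, grouped as follows.

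\begin{assumption}\label{a:cost}
$H$ has a smooth positive density $h$ on $[0,\bar c]$, and $\beta(b)=b+H(b)/h(b)$ satisfies $\beta'>0$.
\end{assumption}

\begin{assumption}\label{a:pay}
$g>s>0$ and $\bar c>(1+\kappa)(g-s)$.
\end{assumption}

\textbf{Seller's Policy.} The risky and safe arms are sold at their expected utilities $p_1=\alpha g$ and $p_2=s$. The seller chooses a bonus $b\in[0,\bar c]$ and an arm $\ell\in\{1,2\}$ to promote. Buyers with $c\le b$ take the risky arm and report. The others take arm $\ell$. The flow payoff is
\begin{equation}\label{flow}
\pi=H(b)\,[\alpha g-k(b)]+[1-H(b)]\,p_\ell ,
\end{equation}
where the cost per report $k$ is $k_M(b)=b$.

\textbf{Planner's Policy.} The planner commits to a mechanism and maximizes total surplus. Learning depends only on the probability of a report. Among all allocations in which this probability is $H(b)$, surplus is largest when the types $c\le b$ report and the others receive the myopically better arm. Posting the prices $p_1,p_2$ and the bonus $b$ implements this allocation, and it is incentive compatible and individually rational. The planner therefore also chooses $(\ell,b)$ and receives \eqref{flow}, with $k$ equal to $k_P(b)=\mathbb E[c\mid c\le b]$ and $k_P(0)=0$. We omit the subscripts $M$ and $P$ in statements that apply to both.

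\textbf{Timing.} Good news becomes public at rate $\lambda\alpha H(b)$. From then on the risky arm is sold without a bonus and the flow payoff is $g$. A policy is thus a measurable path $(\ell_t,b_t)$, followed until good news arrives. Along it,
\[
\dot\alpha_t=-\lambda H(b_t)\alpha_t(1-\alpha_t).
\]
Its expected discounted payoff, multiplied by $r$, is
\begin{equation}\label{payoff}
J=\int_0^\infty rD_t\,[\pi_t+\kappa\alpha_tH(b_t)g]\,dt,
\qquad
D_t=\exp\Big(-\int_0^t[r+\lambda\alpha_\tau H(b_\tau)]\,d\tau\Big).
\end{equation}
The value $v(\alpha)$ is the supremum of $J$ over policies, given the prior $\alpha$. For the monopolist it is $r\Pi(\alpha)$ in ZCW's notation.

\section{Model Analysis}

Propositions \ref{p:mon} and \ref{p:plan} give the optimal schemes, and Proposition \ref{p:comp} compares them. Proposition \ref{p:counter} shows why the comparison of reporting probabilities needs an extra condition. Their proofs are in the Appendix.

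\subsection{Seller's Strategy}

ZCW name the stage strategies as follows.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
 & $\ell=2$ (safe) & $\ell=1$ (risky)\\\hline
$b=0$ & Safe Arm & Non Bonus\\\hline
$0<b<\bar c$ & Partial Coverage & Full Coverage\\\hline
\end{tabular}
\end{center}
The promoted arm does not affect learning, so the column will be chosen myopically. Let $m(\alpha)=\max\{s,\alpha g\}$.

The row depends on the full cost of a report when an option value $w$ is at stake:
\begin{equation}\label{psi}
\psi(w)=\min_{0<b\le\bar c}\Big\{\frac{w}{H(b)}+k(b)\Big\}\quad(w>0),
\qquad \psi(w)=0\quad(w\le0).
\end{equation}
The first term is the cost of delay. Put $\bar h=\max h$ and
\[
G_M(b)=\frac{H(b)^2}{h(b)},\qquad G_P(b)=\int_0^bH(c)\,dc=H(b)\,[b-k_P(b)].
\]
Both functions increase strictly from zero, since $G_M'=H\beta'$ and $G_P'=H$. Conditional on $c\le b$, the variables $c$ and $b-c$ are nonnegative and have density at most $\bar h/H(b)$. Each therefore has mean at least $H(b)/(2\bar h)$:
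\begin{equation}\label{means}
k_P(b)\ge \frac{H(b)}{2\bar h},\qquad k_M(b)-k_P(b)\ge\frac{H(b)}{2\bar h}.
\end{equation}

\begin{lemma}\label{l:psi}
The function $\psi$ is continuous and nondecreasing. For $w\ge0$:
\begin{enumerate}
\item[(i)] $\sqrt{2w/\bar h}\le\psi(w)\le w+\bar c$.
\item[(ii)] $H(b)[\psi(w)-k(b)]\le w$ for all $b\in[0,\bar c]$, with equality exactly at
$b^*(w)=G^{-1}(\min\{w,G(\bar c)\})$. Moreover $b^*(w)\le\psi(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are immediate for $w=0$, so let $w>0$. The derivative in $b$ of the minimand in \eqref{psi} has the sign of $G(b)-w$. Hence $b^*(w)$ is the unique minimizer, which gives the first claim in (ii). The bound $b^*\le\psi$ is clear for the monopolist, and follows from $w\ge G_P(b^*)$ for the planner. In (i), the lower bound follows from \eqref{means} and the inequality of arithmetic and geometric means, and the upper bound from taking $b=\bar c$. Finally, on $(0,\infty)$ the function $\psi$ is a minimum of increasing affine functions, so it is nondecreasing, concave and continuous. Also $0\le\psi(0+)\le k(b)\le b$ for all $b\in(0,\bar c]$, so $\psi(0+)=0$.
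\end{proof}

\subsection{Optimal Switching Monopolist}

Define
\[
\al=\frac{rs}{rg+\lambda(g-s)},\qquad \am=\frac sg .
\]
These are ZCW's $\alpha_{SA}^{PC}$ and $\alpha_{PC}^{FC}$, and $0<\al<\am<1$. The next result is their Proposition 4.5, together with the shape of the bonus.

\begin{proposition}\label{p:mon}
Under Assumptions \ref{a:cost} and \ref{a:pay}, there is a cutoff $\ah_M\in(\am,1)$ such that the monopolist optimally uses
\begin{itemize}
\item Safe Arm if $0<\alpha\le\al$;
\item Partial Coverage if $\al<\alpha<\am$;
\item Full Coverage if $\am\le\alpha<\ah_M$;
\item Non Bonus if $\ah_M\le\alpha<1$.
\end{itemize}
The value $v_M$ is continuously differentiable, and $\ah_M$ is the smallest solution of $v_M(\alpha)=\alpha g$. The bonus $b_M(\alpha)$ solves $G_M(b_M)=v_M-m$. It increases strictly on $[\al,\am]$ and decreases strictly on $[\am,\ah_M]$. The optimal policy is unique up to null sets of times and the choice of $\ell$ at $\am$.
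\end{proposition}

\subsection{Welfare Analysis}

\subsubsection{Social planner's problem}

\begin{proposition}\label{p:plan}
Under the same assumptions, Proposition \ref{p:mon} holds for the planner's choice of $(\ell,b)$, with $P$ in place of $M$.
\end{proposition}

The planner thus asks exactly the buyers with $c\le b_P(\alpha)$ to report, and posted prices implement this rule. This is the characterization in ZCW's Proposition 4.6.\footnote{ZCW's formulas for the planner's cost cutoffs contain a factor $\lambda$ on the reporting cost that is absent from their definition of surplus. We follow the definition. Our counterexample has $r=\lambda=1$, so it applies under either reading.}

\subsubsection{Comparison of the planner and the monopolist}

\begin{proposition}\label{p:comp}
Let Assumptions \ref{a:cost} and \ref{a:pay} hold.
\begin{enumerate}
\item[(i)] The planner and the monopolist share the cutoffs $\al$ and $\am$, and $\ah_P>\ah_M$.
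\item[(ii)] If in addition $G_P\le G_M$ on $[0,\bar c]$, then $H(b_P(\alpha))\ge H(b_M(\alpha))$ at every belief.
\end{enumerate}
\end{proposition}

The condition in (ii) reads $G_PG_P''\le(G_P')^2$, which says that $\int_0^bH$ is log-concave. It holds whenever $H$ is log-concave, because then $H/h$ is nondecreasing and $\int_0^b(H/h)\,dH\le H(b)^2/h(b)$. It cannot be dropped.

\begin{proposition}\label{p:counter}
Suppose that $H$ satisfies Assumption \ref{a:cost} and $G_P(b_0)>G_M(b_0)$ for some $b_0\in(0,\bar c)$. Then there is an economy satisfying Assumptions \ref{a:cost} and \ref{a:pay}, whose cost distribution agrees with $H$ on $[0,b_0]$, in which the monopolist's reporting probability strictly exceeds the planner's on an open interval of beliefs.
\end{proposition}

For an example, take $H(b)=b/(9(1-b))$ on $[0,9/10]$. Then $\beta'(b)=2(1-b)>0$, while at $b_0=4/5$,
\[
9G_P(b_0)=\log5-0.8>0.64=9G_M(b_0).
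\]
So the first sentence of ZCW's Proposition 4.7 fails under their assumptions. Their argument compares two first order conditions using $\beta(b)>b$. The two conditions involve different value functions, however, and the marginal benefit of a report can be lower for the planner.

\section{Conclusion}

The four phases record the signs of two quantities: the myopic advantage $\alpha g-s$ of the risky arm, and the option value of learning. One initial value problem determines the latter for the monopolist and the planner alike. The planner always has the weakly larger option value and experiments on a strictly larger set of beliefs. Whether the planner also experiments faster at a given belief depends on the shape of the cost distribution.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Propositions \ref{p:mon} and \ref{p:plan} (Optimal Switching)}

We construct a function $v$ and then show that it is the value.

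\medskip\noindent\textbf{Step 1: the equation.}
For a differentiable $v$, define the option value and the benefit of a report by
\[
u=v-m,\qquad B=\alpha g-m+\kappa\alpha\,[g-v-(1-\alpha)v'].
\]
Set $v=s$ on $[0,\al]$. On $[\al,1)$, let $v$ solve
\[
B=\psi(v-m),\qquad v(\al)=s .
\]
By Lemma \ref{l:psi}, this equation has the form $v'=F(\alpha,v)$ with $F$ continuous, and $|F|\le C(1+|v|)$ for $\alpha$ in any compact subinterval of $[\al,1)$. Peano's theorem gives a $C^1$ solution, and the linear bound extends it to all of $[\al,1)$. Fix any such solution.

Substituting $v=m+u$ gives $B=a-\kappa\alpha u-\kappa\alpha(1-\alpha)u'$, where $u'$ denotes the left derivative and
\[
a(\alpha)=\begin{cases}\alpha g-s+\kappa\alpha(g-s),&\alpha\le\am,\\ 0,&\alpha>\am.\end{cases}
\]
Note that $a<0$ below $\al$, $a(\al)=0$, and $a>0$ on $(\al,\am]$. Above $\al$ the equation reads
\begin{equation}\label{tank}
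\kappa\alpha(1-\alpha)\,u'=a(\alpha)-\kappa\alpha u-\psi(u),\qquad u(\al)=0 .
\end{equation}
Its right side vanishes at $\al$, so $v$ is $C^1$ across $\al$.

\medskip\noindent\textbf{Step 2: where $u$ is positive.}
By \eqref{tank}, $u'>0$ wherever $u<0$, so $u$ never becomes negative. A zero of $u$ in $(\al,\am]$ would then be a minimum with positive left derivative, which is impossible. Hence $u>0$ on $(\al,\am]$.

Above $\am$ we have $a=0$, so $u$ is nonincreasing. As long as $u>0$ there, Lemma \ref{l:psi}(i) gives
\[
(\sqrt u\,)'\le-\frac{1}{\kappa\sqrt{2\bar h}\;\alpha(1-\alpha)} .
\]
The right side is not integrable near $1$. So $u$ first reaches zero at some $\ah\in(\am,1)$, and it stays there. Thus $u>0$ exactly on $(\al,\ah)$, the function $v$ is bounded, and $\ah$ is the smallest solution of $v=\alpha g$.

The maximum of $u$ is attained in $(\al,\am]$, at a point where $u'\ge0$. There \eqref{tank} gives $\psi(u)\le a\le\kappa(g-s)<\bar c$. By Lemma \ref{l:psi}, the bonus $b(\alpha)=b^*(u(\alpha))$ is therefore below $\bar c$ everywhere. It solves $G(b)=u$, so it is continuous and is positive exactly on $(\al,\ah)$.

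\medskip\noindent\textbf{Step 3: optimality.}
Take any policy and any prior $\alpha$. Since $v$ is bounded and $C^1$, and $D_t\le e^{-rt}$, we have $v(\alpha)=-\int_0^\infty\frac{d}{dt}[D_tv(\alpha_t)]\,dt$. Subtracting \eqref{payoff} yields
\begin{equation}\label{gap}
v(\alpha)-J=\int_0^\infty rD_t\Big\{\big[(1-H(b_t))(m-p_{\ell_t})\big]+\big[u-H(b_t)(B-k(b_t))\big]\Big\}\,dt ,
\end{equation}
with $m$, $p_{\ell_t}$, $u$ and $B$ evaluated at $\alpha_t$.

The second bracket is nonnegative, and vanishes exactly when $b_t=b(\alpha_t)$. For $\alpha_t\ge\al$ this is Lemma \ref{l:psi}(ii). For $\alpha_t<\al$ it holds because $u=0$ and $B=a<0$. The first bracket is also nonnegative. When $b_t<\bar c$, it vanishes exactly when the myopically better arm is promoted.

Hence $J\le v(\alpha)$, with equality if and only if these two choices are made at almost every time. They are feasible: $b(\cdot)$ is continuous, so the belief equation has a solution, which we take to be constant once $b=0$. Therefore $v$ is the value, and by Step 2 the optimal policy has the four stated phases. The fact that the expression in braces has minimum zero at every belief is the Bellman equation (ZCW's equation (9) for the monopolist). So the policy is also optimal in the sense of their Definition 4.1.

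\medskip\noindent\textbf{Shape of the bonus.}
For a fixed path $(\ell_t,b_t)$, the payoff $J$ is an expectation over the two states, and so is affine in the prior. Hence $v$ is convex. On $[\al,\am]$, the function $u=v-s$ is convex, zero at $\al$ and positive afterwards, so it increases strictly. On $[\am,\ah]$ it decreases strictly by \eqref{tank}. The bonus $G^{-1}(u)$ does the same. \qed

\subsection{Proof of Proposition \ref{p:comp} (Welfare Comparison)}

Since $k_P\le k_M$, every policy pays the planner at least as much as the monopolist. Hence $u_P\ge u_M$. Part (ii) follows from
\[
G_P(b_P)=u_P\ge u_M=G_M(b_M)\ge G_P(b_M).
\]

For (i), the cutoffs $\al$ and $\am$ do not depend on $k$, and $u_P\ge u_M$ gives $\ah_P\ge\ah_M$. It remains to exclude equality. Evaluate the planner's minimand in \eqref{psi} at the monopolist's minimizer $b$. By \eqref{means} and $\psi_M(w)\ge w/H(b)$,
\[
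\psi_M(w)-\psi_P(w)\ge\frac{H(b)}{2\bar h}\ge\frac{w}{2\bar h\,\psi_M(w)}>\kappa w
\qquad\text{for all small }w>0 .
\]
Let $T(w)=\int_0^w dy/\psi_M(y)$, which is finite by Lemma \ref{l:psi}(i). Suppose that $\ah_P=\ah_M$. Just to the left of this point, $u_P$ and $u_M$ are small and positive, so \eqref{tank} gives
\[
\frac{d}{d\alpha}T(u_P)>-\frac1{\kappa\alpha(1-\alpha)}>\frac{d}{d\alpha}T(u_M).
\]
Then $T(u_P)-T(u_M)$ is nonnegative and strictly increasing, yet tends to zero at the common cutoff. This is a contradiction. \qed

\subsection{Proof of Proposition \ref{p:counter} (Counterexample)}

We scale up the payoffs until the two option values nearly coincide at the belief where the monopolist first offers $b_0$.

Take $r=\lambda=1$, $s=N$ and $g=2N$. Then $\al=1/3$, $\am=1/2$, and $a=N(3\alpha-1)$ between these beliefs. In terms of the quantile function $Q=H^{-1}$, Assumption \ref{a:cost} says that $Q$ is smooth, $Q'>0$ and $2Q'(x)+xQ''(x)>0$. Replace $Q$ by $Q+2N\phi$, where $\phi$ is smooth, convex, zero on $[0,H(b_0)]$, and $\phi(1)=1$. This preserves Assumption \ref{a:cost} and leaves $H$ unchanged on $[0,b_0]$. It also makes $\bar c>2N$, so Assumption \ref{a:pay} holds.

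The positive numbers
\[
w_0=G_M(b_0),\qquad \varepsilon=G_P(b_0)-w_0,\qquad L=\frac{w_0}{H(b_0)}+b_0
\]
do not depend on $N$, and $\psi_M(w)\le L$ for $w\le w_0$. Fix $\delta\in(0,1/6)$ with $5L\delta<\varepsilon$. On $I=[1/3,1/3+\delta]$ we have $4\le1/(\alpha(1-\alpha))\le5$. If $u_M<w_0$ throughout $I$, integrating \eqref{tank} gives
\[
w_0>u_M(1/3+\delta)\ge6N\delta^2-5(w_0+L)\delta ,
\]
which fails for large $N$. Fix such an $N$, and let $\alpha^*\in I$ be the first belief at which $u_M=w_0$. On $[1/3,\alpha^*]$, equation \eqref{tank} and $u_P\ge u_M$ give
\[
\alpha(1-\alpha)(u_P-u_M)'=\psi_M(u_M)-\psi_P(u_P)-\alpha(u_P-u_M)\le L .
\]
Hence $u_P(\alpha^*)\le w_0+5L\delta<G_P(b_0)$, and so $b_P(\alpha^*)<b_0=b_M(\alpha^*)$. By continuity, $H(b_P)<H(b_M)$ on an open interval around $\alpha^*$. \qed

\end{document}
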